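# Cauchy Noise Removal by Hyperbolic Total Variation with Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation (TV) methods for Cauchy noise either keep the exact likelihood and are nonconvex, or gain convexity by altering it. We show that for denoising without blur this choice can be avoided. We regard the intensity and the noise scale of a pixel as one point of the hyperbolic plane, and penalize the exact likelihood by anisotropic hyperbolic TV. The model is geodesically convex and needs no noise level. Our main result is an oracle inequality that holds for all intensities and all spatially varying scales. For $N$ pixels with independent Cauchy noise, and a regularization parameter depending only on $N$, the expected total squared error is $O(1+V\log^{3/4}N)$. Here errors are measured in noise units and truncated at one. The quantity $V$ is the variation of the true intensity and scale, with every jump truncated in the same way, so the bound stays finite as the contrast grows. If $C\log N\le V\le N/C$ and the parameter is tuned to $V$, the estimator is minimax up to a factor of order $\log^{1/4}(N/V)$, and up to a constant on three-dimensional dyadic grids. A proximal algorithm attains the planar bounds in a number of steps polynomial in $N$ and the logarithm of the inverse data separation. In contrast, on stripes of sufficiently high contrast, global minimizers of the standard nonconvex model are inconsistent for every regularization parameter.

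## 1 Introduction

Radar, atmospheric and underwater acoustic measurements often contain impulsive noise, for which the Cauchy distribution is a standard description. Let $\Omega=\{1,\dots,n\}^2$ with $n\ge2$ and $N=n^2$. We write $p\sim q$ for an unordered pair of horizontal or vertical neighbours. The observed image is

$$f_p=u_p^*+\gamma_p^*\eta_p,\qquad p\in\Omega,\tag{1}$$

where the $\eta_p$ are independent standard Cauchy variables. Both the image $u^*$ and the scales $\gamma_p^*>0$ are unknown.

For a known constant scale $\gamma$, the maximum a posteriori (MAP) estimator with a TV prior solves the nonconvex problem

$$\min_{u\in\mathbb R^\Omega}\ \|\nabla u\|_1+\frac\lambda2\sum_p\log\big(\gamma^2+(u_p-f_p)^2\big),\tag{2}$$

where $\|\nabla u\|_1$ is the isotropic TV with forward differences. In [17], Sciacchitano, Dong and Zeng made (2) convex by adding a quadratic term that ties $u$ to the median-filtered image. In [14], Mei, Dong, Huang and Yin removed this term, allowed for blur, and proved that the alternating direction method of multipliers converges to a stationary point. In their experiments the exact likelihood gives better restorations, but the result depends on the initialization. In [10], Laus, Pierre and Steidl estimated location and scale jointly inside a nonlocal filter. This leaves the question whether one model can keep the exact likelihood, be solved globally, and provably recover the image.

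We use the parameter $z=u+i\gamma$ in the upper half-plane $\mathbb H$, with its hyperbolic distance $d$, and study

$$\min_{z\in\mathbb H^\Omega}\ J(z):=\sum_p\log\frac{(f_p-u_p)^2+\gamma_p^2}{\gamma_p}+\tau\sum_{p\sim q}d(z_p,z_q).\tag{3}$$

The ingredients of (3) are known. Copas [5] proved that the joint location–scale likelihood is unimodal, and McCullagh [13] developed the complex parametrization. Geodesic convexity is established in [1]. Ševera [18] suggested fitting $\mathbb H$-valued regression functions by penalizing this likelihood, which is the closest precursor of (3). Geodesically convex penalties that couple several scatter matrices appear in [15], and TV for manifold-valued data is studied in [3, 20]. Our contribution is the recovery theory. To our knowledge, no error bound was known for a model of the form (3).

Put $z^*=u^*+i\gamma^*$ and

$$\rho(z,y)=\Big|\frac{z-y}{z-\bar y}\Big|,\qquad \mathcal L(z,y)=\sum_p\rho(z_p,y_p)^2,\qquad \mathcal V(y)=\sum_{p\sim q}\rho(y_p,y_q).$$

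Within a factor of $3$, $\rho(z,y)$ equals $\min\{1,|z-y|/\operatorname{Im}y\}$. In particular, $\mathcal V(z^*)$ is at most the number of edges across which $z^*$ changes. We prove that for $\tau>1/2$ a minimizer $\hat z$ of (3) exists almost surely and satisfies

$$\mathbb E\,\mathcal L(\hat z,z^*)\le C\inf_{y\in\mathbb H^\Omega}\big\{\mathcal L(y,z^*)+\tau\mathcal V(y)\big\}+C\big(1+Ne^{-c\tau^{4/3}}\big).\tag{4}$$

Nothing is assumed about $z^*$. Throughout the paper, $c$ and $C$ are positive absolute constants whose values may change.

Earlier risk bounds for TV denoising concern the intensity alone. Hütter and Rigollet [9] and Sadhanala, Wang and Tibshirani [16] treat Gaussian noise; see [21] for recent local bounds. Madrid Padilla and Chatterjee [12] cover heavy tails by using the quantile loss; see also [8]. Their bound involves the untruncated variation and a uniform growth condition on the noise distribution functions. It carries the factor $\log^2N$ in two dimensions and $\log N$ in three. We obtain $\log^{3/4}N$ and $\log^{1/3}N$, allow arbitrary contrasts and scales, and recover the scales as well. Our loss is bounded, and hence weaker than their Huber loss for large errors. After clipping, the two intensity losses are equivalent when the intensity range and the noise scale are fixed.

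The usual proof of such a bound compares $J(\hat z)$ with $J(z^*)$, which charges every jump its full length. We instead move each pixel towards the truth at a bounded speed. Along this motion the noise enters through only two Fourier modes, and the decrease of the TV term controls both.

The paper is organized as follows. Section 2 collects geometric properties of the Cauchy distribution. Section 3 proves existence and uniqueness for (3), and Section 4 proves (4). Section 5 gives the algorithm. Section 6 compares the model with the best possible estimator, the maximum likelihood estimator and (2). Section 7 concludes.

## 2 Geometric Properties for Cauchy Distribution

Let $\mathcal C(z)$ be the Cauchy distribution with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$. Its density at $x$ is $\pi^{-1}e^{-b_x(z)}$, where

$$b_x(z)=\log\frac{|x-z|^2}{\operatorname{Im}z}.$$

We give $\mathbb H$ the metric $|dz|/\operatorname{Im}z$. The map

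$$\phi_y(z)=\frac{z-y}{z-\bar y}$$

is an isometry onto the unit disk with metric $2|dw|/(1-|w|^2)$. It sends $y$ to $0$ and $\mathbb R$ into the unit circle. The function $\rho(z,y)=|\phi_y(z)|=\tanh(d(z,y)/2)$ is a metric. A *line* is a complete geodesic, and convexity on $\mathbb H$ means geodesic convexity. The first two propositions are classical [1, 4, 13].

**Proposition 2.1** *Let $w=\phi_y(z)$, $r=d(z,y)$ and $\zeta=\phi_y(x)$ with $x\in\mathbb R$. Let $\theta$ be the angle between $w$ and $\zeta$. Then*

$$b_x(z)-b_x(y)=\log\frac{|\zeta-w|^2}{1-|w|^2}=\log(\cosh r-\sinh r\cos\theta).\tag{5}$$

*If $X\sim\mathcal C(z)$, then $\mathbb E\,\phi_y(X)^k=w^k$ for all integers $k\ge1$. The Kullback–Leibler divergence between $\mathcal C(y)$ and $\mathcal C(z)$ is $-\log(1-|w|^2)$.*

*Proof* Substitution gives (5). The map $\phi_y$ sends $\mathcal C(y)$ to the uniform law on the circle. By (5), it therefore sends $\mathcal C(z)$ to the Poisson kernel at $w$. The Poisson integral formula gives the moments, and averaging (5) over the circle gives the divergence. □

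**Proposition 2.2**

1. *The function $b_x$ is convex and $1$-Lipschitz. It is affine on a nontrivial geodesic segment only if the segment lies on a line with endpoint $x$. On such a line it decreases at unit rate towards $x$.*
2. *For geodesics $\alpha,\beta:[0,1]\to\mathbb H$, possibly constant, $d(\alpha(t),\beta(t))$ is convex. If it is affine and not identically zero, then $\alpha$ and $\beta$ lie on one line.*
3. *Along a unit-speed geodesic, $\chi=\cosh d(\cdot,y)$ satisfies $\chi''=\chi$ and $(\chi')^2\le\chi^2-1$.*

*Proof* Differentiating (5) in $r$ gives $|b_x'|\le1$ and $b_x''=1-(b_x')^2$, with $|b'_x|=1$ exactly when $\cos\theta=\pm1$. This proves 1.

Where $d>0$, the second variation formula gives $d''=((a^2+b^2)\cosh d-2ab)/\sinh d$. Here $a,b$ are the velocity components normal to the connecting line. This is positive unless $a=b=0$, which proves 2.

The hyperbolic law of cosines gives $\chi(s)=\chi_0\cosh(s-s_0)$ with $\chi_0\ge1$, which proves 3. □

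**Proposition 2.3** *For $y,y',z\in\mathbb H$ and $x\in\mathbb H\cup\mathbb R$,*

$$\tfrac13\min\Big\{1,\frac{|z-y|}{\operatorname{Im}y}\Big\}\le\rho(z,y)\le\min\Big\{1,\frac{|z-y|}{\operatorname{Im}y}\Big\},\tag{6}$$

$$|\phi_y(x)-\phi_{y'}(x)|\le6\rho(y,y'),\qquad|\phi_z(y)-\phi_z(y')|\le2\rho(y,y').\tag{7}$$

*Proof* The bounds $\operatorname{Im}y\le|z-\bar y|\le|z-y|+2\operatorname{Im}y$ give (6). The difference

$$\phi_y(x)-\phi_{y'}(x)=\frac{(y'-y)-\phi_{y'}(x)(\bar y'-\bar y)}{x-\bar y}$$

has modulus at most $2\min\{1,|y-y'|/\operatorname{Im}y\}$, so (6) gives the first bound in (7). For the second, put $a=\phi_z(y)$ and $a'=\phi_z(y')$, and use $\rho(y,y')=|a-a'|/|1-\bar aa'|$. □

## 3 Geodesically Convex Variational Model

### 3.1 Variational Model Via MAP Estimator

Under (1), the negative log-likelihood is $\sum_pb_{f_p}(z_p)$ up to a constant. Take the improper prior with density $\exp(-\tau\sum_{p\sim q}d(z_p,z_q))$ with respect to hyperbolic volume. Bayes' rule then gives (3).

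By Proposition 2.2, $J$ is convex on $\mathbb H^\Omega$, so every local minimizer is global. Replacing $f$ by $af+b$ with $a>0$ replaces a minimizer $\hat z$ by $a\hat z+b$. Thus $\tau$ is dimensionless.

### 3.2 Solution Existence and Uniqueness of the Model (3)

Each data term tends to $-\infty$ as $z_p$ moves along a line towards $f_p$. Existence therefore needs enough regularization.

**Theorem 3.1** *Assume that the $f_p$ are pairwise distinct. Then $J$ has a minimizer if $\tau>1/2$, and is unbounded below if $\tau<1/2$. Moreover, fix $o\in\mathbb H$ and let $\delta=\min_{p\ne q}|\phi_o(f_p)-\phi_o(f_q)|$. If $\tau\ge2$, every minimizer satisfies*

$$\max_pd(\hat z_p,o)\le\Lambda:=\log(36N/\delta).\tag{8}$$

*Proof* Moving a corner pixel a distance $s$ towards its datum changes $J$ by at most $(2\tau-1)s$. This settles the case $\tau<1/2$.

Let $\tau>1/2$. Put $\chi_p=\cosh d(z_p,o)$, $d_{pq}=d(z_p,z_q)$ and $P_p=\exp(b_{f_p}(o)-b_{f_p}(z_p))$. By (5), $P_p\le2\chi_p$.

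Let all pixels follow the flow of $-\nabla\cosh d(\cdot,o)$. By (5), the data term at $p$ decreases at the rate $\chi_p-P_p$. Solving $\chi''=\chi$ on the segment from $z_p$ to $z_q$ shows that $d_{pq}$ decreases at the rate $\chi'(d_{pq})-\chi'(0)=(\chi_p+\chi_q)\tanh(d_{pq}/2)$. Hence

$$\frac{dJ}{dt}=\sum_pP_p-S,\qquad S=\sum_p\chi_p+\tau\sum_{p\sim q}(\chi_p+\chi_q)\tanh\frac{d_{pq}}2.\tag{9}$$

For real $x,x'$ we have $|\phi_z(x)-\phi_z(x')|^2=4|x-x'|^2e^{-b_x(z)-b_{x'}(z)}$. Comparing $z=z_p$ with $z=o$, and using that $b_{f_q}$ is $1$-Lipschitz, we get

$$P_pP_q\le4\delta^{-2}e^{d_{pq}}\qquad(p\ne q).$$

Choose $k>0$ with $\sigma:=\min\{1,\tau\tanh(k/2)\}>1/2$. Call $p$ *deep* if $P_p>2e^k/\delta$. Any two deep pixels satisfy $d_{pq}>2k$.

For a deep pixel $p$ and each neighbour $q$, we assign a part of $S$ to $p$.

- If $d_{pq}\ge k$, we assign $\tau\chi_p\tanh(d_{pq}/2)\ge\sigma\chi_p$.
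- If $d_{pq}<k$, we assign the whole edge term and $\chi_q$. Since $\chi_q\ge e^{-d_{pq}}\chi_p$, this is at least $[\tau(1-e^{-d_{pq}})+e^{-d_{pq}}]\chi_p\ge\sigma\chi_p$.

In the second case $q$ is not deep, and $d_{p'q}>k$ for every other deep $p'$. So nothing is assigned twice. Each pixel has at least two neighbours, and adding the terms $\chi_p$ themselves gives $S\ge(1+2\sigma)\sum_{p\text{ deep}}\chi_p$. With $a=(2\sigma-1)/(2\sigma+1)$, (9) yields

$$\frac{dJ}{dt}\le\frac{2e^kN}\delta-aS\le\frac{2e^kN}\delta-a\sum_p\chi_p.$$

Thus $J$ strictly decreases along the flow outside the compact set $\{\sum_p\chi_p\le2e^kN/(a\delta)\}$. The flow converges to the constant field $o$, which is interior to this set. Hence $J$ attains its minimum, and all minimizers lie in the set. For $\tau\ge2$, take $e^k=3$, so that $\sigma=1$ and $a=1/3$. This gives (8). □

**Theorem 3.2** *Fix $\tau>1$. Then (3) has a unique solution for Lebesgue-almost every $f$.*

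*Proof* We may assume that the $f_p$ are distinct. Suppose that $z(0)\neq z(1)$ are minimizers, and join them pixelwise by geodesics $z(t)$. Since $J(z(t))$ is constant, each term of $J$ is affine in $t$.

Call $p$ *moving* if $z_p(0)\ne z_p(1)$. By Proposition 2.2, $z_p(t)$ then runs in a line with endpoint $f_p$, and this line contains $z_q(t)$ for every neighbour $q$. Adjacent moving pixels therefore share their line. As a line has two endpoints, a connected set of moving pixels has at most two elements.

Put $z=z(1/2)$ and let $p$ be moving, with line $\Gamma$. If $z_q\ne z_p$ for all neighbours $q$, the derivative of $J$ in $z_p$ along $\Gamma$ belongs to $\pm1+\tau\mathbb Z$. It cannot vanish, since $\tau>1$. So $z_q=z_p$ for some neighbour $q$. The nonnegative affine function $d(z_p(t),z_q(t))$ then vanishes identically. Thus $q$ is moving, and $\Gamma$ has endpoints $f_p,f_q$.

The other neighbours of $p$ and $q$ are not moving. Their values lie on $\Gamma$ and, by the same argument, differ from $z_p$. Since $b_{f_p}+b_{f_q}$ is constant on $\Gamma$, optimality under a joint shift of $z_p,z_q$ puts equally many of them on each side of $z_p$. Group them into pairs $(a,a')$ from opposite sides. There is at least one pair.

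Define $J'$ by deleting from $J$ all terms that involve $p$ or $q$, and adding $\tau d(z_a,z_{a'})$ for each pair. With $z_p=z_q$ frozen, $J-J'$ is a constant plus

$$\tau\sum_{(a,a')}\big[d(z_a,z_p)+d(z_p,z_{a'})-d(z_a,z_{a'})\big].$$

This expression is smooth near $z$ and minimal at $z$, so its gradient vanishes there. Hence the restriction of $z$ is stationary for the convex function $J'$ and minimizes it.

By Proposition 2.2(2), all minimizers of $J'$ with $z_a\ne z_{a'}$ place these two points on the same line. So $\Gamma$ is determined by $p$, $q$, the pairing, and the data outside $\{p,q\}$. For each of the finitely many combinatorial choices, $f_p$ is thus confined to two values determined by the other data. The corresponding sets of $f$ are projections of Borel sets, hence Lebesgue measurable. They are null by Fubini's theorem. □

## 4 Recovery Guarantees

The main theorem allows arbitrary noise distributions and inexact minimization.

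**Theorem 4.1** *Let $\tau>0$ and $0<\kappa\le1$. Let the $f_p$ be independent real random variables, and let $y\in\mathbb H^\Omega$ be deterministic. Put $\zeta_p=\phi_{y_p}(f_p)$ and*

$$\Delta=\sum_p\Big(|\mathbb E\zeta_p|^2+\big(|\mathbb E\zeta_p^2|-1+\kappa\big)_+\Big).$$

*There is a random variable $R\ge0$ with $\mathbb ER\le1+Ne^{-c\tau^{4/3}}$ such that, simultaneously for all $z\in\mathbb H^\Omega$,*

$$\mathcal L(z,y)\le C\kappa^{-2}\big(J(z)-\inf J+\tau\mathcal V(y)+\Delta+R\big).\tag{10}$$

**Corollary 4.2** *Assume (1) and $\tau>1/2$. Then (4) holds. For a sufficiently large absolute constant $A\ge2$:*

1. *If $\tau=A\log^{3/4}N$, then $\mathbb E\mathcal L(\hat z,z^*)\le C(1+\mathcal V(z^*)\log^{3/4}N)$.*
2. *If $\mathcal V(z^*)\le V$, $1\le V\le N/e$ and $\tau=A\log^{3/4}(N/V)$, then $\mathbb E\mathcal L(\hat z,z^*)\le CV\log^{3/4}(N/V)$.*

The proof rests on two lemmas. For $v,v'\in\mathbb C^\Omega$ we write

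$$\langle v,v'\rangle=\operatorname{Re}\sum_pv_p\overline{v'_p},\qquad\|v\|^2=\langle v,v\rangle,\qquad\mathrm{TV}(v)=\sum_{p\sim q}|v_p-v_q|.$$

Squares of vectors are taken entrywise. For $y\in\mathbb H$ let $\Phi_y=\log(1+\cosh d(\cdot,y))$. The vector $-\nabla\Phi_y(z)$ points towards $y$ and has length $\rho(z,y)$.

**Lemma 4.1** *Let $z(t)$ solve $\dot z_p=-\nabla\Phi_{y_p}(z_p)$, and put $w_p(t)=\phi_{y_p}(z_p(t))$. Then $\|w(t)\|^2\ge e^{-t}\|w(0)\|^2$ for $t\ge0$, and*

$$\frac{d^+}{dt}J(z(t))\le-\tfrac14\|w\|^2+\langle w,\zeta\rangle+\tfrac14\langle w^2,\zeta^2\rangle-\tau\,\mathrm{TV}(w)+8\tau\mathcal V(y).\tag{11}$$

*Proof* Fix $p$ and let $r=d(z_p,y_p)$. Then $\dot r=-\tanh(r/2)=-|w_p|$. So $\sinh(r/2)$ decays exactly as $e^{-t/2}$, while $\cosh(r/2)$ is nonincreasing. This proves the first claim.

*The data terms.* Put $k=\tanh r\ge|w_p|$. By (5),

$$\partial_rb_{f_p}=\frac{k-\cos\theta}{1-k\cos\theta}=-\cos\theta+\frac{k\sin^2\theta}{1-k\cos\theta}\ge-\cos\theta+\frac{|w_p|}4(1-\cos2\theta).$$

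Multiplying by $\dot r=-|w_p|$ and summing over $p$ gives the first three terms of (11).

*The edge terms.* Fix $p\sim q$, and first let both $z_p$ and $z_q$ follow $-\nabla\Phi_{y_p}$. Let $\alpha$ be the unit-speed geodesic between them. By the first variation formula, their distance decreases at the rate $\int(\Phi_{y_p}\circ\alpha)''\,ds$. With $\chi=\cosh d(\alpha,y_p)$, Proposition 2.2(3) gives

$$(\Phi_{y_p}\circ\alpha)''=\frac\chi{1+\chi}-\frac{(\chi')^2}{(1+\chi)^2}\ge\frac1{1+\chi}=\frac{1-|\phi_{y_p}(\alpha)|^2}2=\big|(\phi_{y_p}\circ\alpha)'\big|.$$

So the rate of decrease is at least the Euclidean length of $\phi_{y_p}\circ\alpha$. By (7), this length is at least

$$|\phi_{y_p}(z_p)-\phi_{y_p}(z_q)|\ge|w_p-w_q|-6\rho(y_p,y_q).$$

This also holds when $z_p=z_q$, where the rate is zero.

The actual velocity of $z_q$ is $-\nabla\Phi_{y_q}(z_q)$. Identify the tangent plane at $z_q$ isometrically with $\mathbb C$, using the directions in the chart $\phi_{z_q}$. Then $-\nabla\Phi_y(z_q)$ corresponds to $\phi_{z_q}(y)$. By (7), the two velocities differ by at most $2\rho(y_p,y_q)$. Since $d$ is $1$-Lipschitz in each argument,

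$$\frac{d^+}{dt}d(z_p,z_q)\le-|w_p-w_q|+8\rho(y_p,y_q).$$

Summing over the edges completes the proof. □

To control the two linear terms in (11), define for $x\in\mathbb R^\Omega$

$$Q(x)=\sup_{h\in\mathbb R^\Omega}\Big\{\langle h,x\rangle-\|h\|^2-\frac\tau4\mathrm{TV}(h)\Big\}\ge0.$$

For a rectangle $B\subset\mathbb Z^2$ let

$$W_B(x)=\max_{\emptyset\ne U\subset B}\frac{|\sum_{p\in U}x_p|}{|\partial U|},$$

where $\partial U$ is the edge boundary of $U$ in $\mathbb Z^2$. We use the following estimate of Ding and Wirth [6, Proposition 2.2 and Eq. (11)], which goes back to Leighton and Shor [11] and Talagrand [19]. If $g$ has independent standard Gaussian entries, $\ell\ge2$, and the sides of $B$ are less than $2\ell$, then

$$\mathbb P\big(W_B(g)>C\log^{3/4}\ell+t\big)\le2e^{-t^2/2},\qquad t>0.\tag{12}$$

In [6] the maximum is over connected sets. This makes no difference, because both the sum and $|\partial U|$ are additive over connected components.

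**Lemma 4.2** *If the $x_p$ are independent and centred with $|x_p|\le2$, then $\mathbb EQ(x)\le C(1+Ne^{-c\tau^{4/3}})$.*

*Proof* Let $\varepsilon$ be a vector of independent uniform signs, and let $G=\sqrt{2\pi}\,g$. For every convex $\Psi\ge0$ on $\mathbb R^\Omega$,

$$\mathbb E\Psi(x)\le\mathbb E\Psi(2\varepsilon)\le\mathbb E\Psi(G).\tag{13}$$

The first inequality follows from convexity in each coordinate. The second is Jensen's inequality, since $\mathbb E|G_p|=2$. As $Q$ is convex, it suffices to bound $\mathbb EQ(G)$.

Let $2\le\ell\le n$, and partition $\Omega$ into at most $N/\ell^2$ rectangles with sides in $[\ell,2\ell)$. Dropping the edges between rectangles gives $Q\le\sum_BQ_B$, where $Q_B$ and $\mathrm{TV}_B$ use only the pixels and edges inside $B$.

We claim that, if $m$ is a median of $h$ on $B$, then for every real vector $x$,

$$\sum_{p\in B}(h_p-m)x_p\le7\,W_B(x)\,\mathrm{TV}_B(h).\tag{14}$$

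Decompose $h-m$ into the level sets $\{h>m+s\}$ and $\{h<m-s\}$, $s>0$. By the coarea formula, it suffices to show that $|\partial U|\le7\,\mathrm{TV}_B(1_U)$ when $|U|\le|B|/2$.

Call a row or column of $B$ *full* if it lies in $U$, and *mixed* if it meets both $U$ and $B\setminus U$. There are at most $\ell$ full rows. If there is one, every column meets $U$. At most half the columns are full, so at least $\ell/2$ are then mixed. Thus the number of full rows is at most twice the number of mixed columns, and likewise with rows and columns exchanged. Mixed rows and columns together number at most $\mathrm{TV}_B(1_U)$. So at most $3\,\mathrm{TV}_B(1_U)$ rows and columns meet $U$. Each contributes at most two edges of $\partial U$ that leave $B$, which proves (14).

We also have $\sum_Bh_p^2\ge m^2|B|/2$. On the event $7W_B(G)\le\tau/4$, (14) therefore gives

$$Q_B(G)\le\sup_m\Big\{m\sum_BG_p-\frac{m^2|B|}2\Big\}=\frac{(\sum_BG_p)^2}{2|B|},$$

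and the right side has mean $\pi$. If $\tau\ge C\log^{3/4}\ell$, then (12) with $t=4\sqrt{\log\ell}$ shows that the event fails with probability at most $2\ell^{-8}$. We always have $Q_B(G)\le\frac14\sum_BG_p^2$. By the Cauchy–Schwarz inequality, the failure event contributes at most $C\ell^2\ell^{-4}$ to the mean.

Hence $\mathbb EQ(G)\le CN/\ell^2$, which is also trivially true for $\ell=1$. Take the largest integer $\ell\le n$ with $C\log^{3/4}\ell\le\tau$. □

*Proof of Theorem 4.1* For complex $X$ put $Q(X)=Q(\operatorname{Re}X)+Q(\operatorname{Im}X)$. Taking $h=a\operatorname{Re}v$ and $h=a\operatorname{Im}v$ with $a>0$, we obtain

$$\langle v,X\rangle\le a^{-1}Q(X)+a\|v\|^2+\frac\tau2\mathrm{TV}(v).\tag{15}$$

Let $X_1=\zeta-\mathbb E\zeta$ and $X_2=\zeta^2-\mathbb E\zeta^2$. Apply (15) to $(w,X_1)$ and to $(w^2,X_2)$. Since $|w_p|\le1$, we have $\|w^2\|\le\|w\|$ and $\mathrm{TV}(w^2)\le2\,\mathrm{TV}(w)$. Thus

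$$\langle w,X_1\rangle+\tfrac14\langle w^2,X_2\rangle\le\frac{Q(X_1)+Q(X_2)}a+\frac{5a}4\|w\|^2+\frac{3\tau}4\mathrm{TV}(w).$$

For $a\le1$, the means satisfy

$$\langle w,\mathbb E\zeta\rangle+\tfrac14\langle w^2,\mathbb E\zeta^2\rangle\le\Big(a+\frac{1-\kappa}4\Big)\|w\|^2+\frac\Delta{4a}.$$

Choose $a=\kappa/18$ and insert both bounds in (11):

$$\frac{d^+}{dt}J(z(t))\le-\frac\kappa8\|w(t)\|^2+8\tau\mathcal V(y)+\frac{18}\kappa\big(\Delta+Q(X_1)+Q(X_2)\big).$$

Start the flow at $z$. The function $J(z(t))$ is locally Lipschitz, so we may integrate over $[0,1]$. Lemma 4.1 gives $\int_0^1\|w(t)\|^2dt\ge\frac12\mathcal L(z,y)$, and $J(z(1))\ge\inf J$. This yields (10), with $R$ a small absolute multiple of $Q(X_1)+Q(X_2)$. Lemma 4.2 bounds $\mathbb ER$. □

*Proof of Corollary 4.2* The data are almost surely distinct, so $\hat z$ exists. Fix $y$ and take $\kappa=1$. By Proposition 2.1, $|\mathbb E\zeta_p|^2=|\mathbb E\zeta_p^2|=\rho(y_p,z_p^*)^2$, so $\Delta=2\mathcal L(y,z^*)$. Now (4) follows from (10) and $\mathcal L(\hat z,z^*)\le2\mathcal L(\hat z,y)+2\mathcal L(y,z^*)$. For the two special cases, take $y=z^*$ and $cA^{4/3}\ge1$. □

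*Remark 1* The same choices of $\tau$ work for other noise. Let the $\eta_p$ in (1) be i.i.d., symmetric and without atoms, for example Gaussian, Laplace or symmetric $\alpha$-stable. Choose $s>0$ with $\mathbb E[\eta^2/(\eta^2+s^2)]=1/2$, and put $y=u^*+is\gamma^*$. Each $y_p$ is the conformal barycentre [7] of the law of $f_p$. Indeed, $\zeta_p=(\eta_p-is)/(\eta_p+is)$ has mean zero. Moreover $\kappa:=1-|\mathbb E\zeta_p^2|>0$, since $\zeta_p^2$ is not constant. So (10) holds with $\Delta=0$, and the noise law enters only through $s$ and $\kappa$.

## 5 Proposed Proximal Algorithm

We apply the cyclic proximal point method of Bačák [2], with the splitting of TV used in [20]. Divide the edges into four matchings: horizontal or vertical, and odd or even. Then $J=J_0+\dots+J_4$, where $J_0$ is the data term.

The proximal maps with step $s$ are explicit. By Proposition 2.2(1), that of $J_0$ moves each $z_p$ a distance $s$ towards $f_p$. Those of the matchings are computed in [20]. Moving $z$ a distance $s$ towards $x\ne z$ produces the point $(z-\bar zw)/(1-w)$, where $w=\tanh(s/2)\,\phi_z(x)/|\phi_z(x)|$.

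---

**Algorithm 1** Cyclic proximal algorithm for solving (3)

1. Choose $o\in\mathbb H$ and $T\ge1$. Set $z^0\equiv o$ and $s=\Lambda/(8\tau\sqrt T)$, with $\Lambda$ from (8).
2. For $k=0,\dots,T-1$, obtain $z^{k+1}$ from $z^k$ as follows.
   - Move every $z_p$ a distance $s$ towards $f_p$.
   - For each matching in turn, move both ends of every edge a distance $\min\{s\tau,d(z_p,z_q)/2\}$ towards each other.
3. Return the iterate $\tilde z$ with the smallest value of $J$.

---

**Theorem 5.1** *If the $f_p$ are distinct and $\tau\ge2$, then*

$$J(\tilde z)-\min J\le8N\tau\Lambda/\sqrt T.$$

*Under (1), the bounds of Corollary 4.2 therefore hold for $\tilde z$ once $T\ge(N\tau\Lambda)^2$. For its part 2, $T\ge(N\Lambda/V)^2$ suffices. Each sweep uses $O(N)$ evaluations of elementary functions.*

*Proof* With the metric $D(z,y)^2=\sum_pd(z_p,y_p)^2$, the space $\mathbb H^\Omega$ is a Hadamard space. Each $J_j$ is convex and $L$-Lipschitz with $L=\tau\sqrt N$. For five such functions, inequality (22) of [2] states that one sweep satisfies, for every $y$,

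$$D(z^{k+1},y)^2\le D(z^k,y)^2-2s\big(J(z^k)-J(y)\big)+60s^2L^2.$$

Take $y=\hat z$ and sum over $k$. By (8), $D(z^0,\hat z)^2\le N\Lambda^2$. Hence

$$J(\tilde z)-\min J\le\frac{N\Lambda^2}{2sT}+30s\tau^2N\le\frac{8N\tau\Lambda}{\sqrt T}.$$

The two choices of $T$ make this at most $8$ and $8\tau V$, respectively. Since (10) holds for all $z$ simultaneously, the proof of Corollary 4.2 applies to $\tilde z$. □

## 6 Comparisons

### 6.1 Comparison with the Best Possible Estimator

In this subsection $\Omega=\{1,\dots,n\}^\nu$ with $\nu\in\{2,3\}$ and $N=n^\nu$. For $\nu=3$ we assume that $n$ is a power of two. Define the minimax risk under (1) by

$$\mathcal R_\nu(V)=\inf_{\check z}\ \sup_{\mathcal V(z^*)\le V}\mathbb E\,\mathcal L(\check z,z^*),$$

where the infimum is over all estimators.

**Theorem 6.1** *There is an absolute constant $A_0$ such that, if $A_0\log N\le V\le N/A_0$ and $L=\log(N/V)$, then*

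$$cVL^{1/2}\le\mathcal R_2(V)\le CVL^{3/4},\qquad cVL^{1/3}\le\mathcal R_3(V)\le CVL^{1/3}.$$

*The upper bounds are attained by (3) with $\tau=AL^{3/4}$ and $\tau=AL^{1/3}$, respectively, for a large absolute constant $A$.*

*Proof* *Upper bounds.* The case $\nu=2$ is Corollary 4.2. The existence proof uses only that every pixel has at least two neighbours. The proof of Theorem 4.1 uses the grid only through Lemma 4.2. For $\nu=3$ it therefore suffices to prove that lemma with $\tau^3$ in place of $\tau^{4/3}$.

Partition $\Omega$ into dyadic cubes $B$ of side $\ell\ge2$, and let $x_K$ denote the average of $x$ over $K$. By Hoeffding's inequality and a union bound, with probability at least $1-4\ell^{-3}$ every dyadic cube $K\subset B$ of side $s$ satisfies

$$|x_K|\le\min\{2,\,7s^{-3/2}\sqrt{\log\ell}\}.$$

Summing over the dyadic cubes $K\subset B$ and their children $K'$, we have the telescoping identity

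$$\sum_{p\in B}h_px_p=|B|h_Bx_B+\sum_K\sum_{K'}|K'|(h_{K'}-h_K)x_{K'}.$$

The $\ell^1$ Poincaré inequality gives $\sum_{K'}|K'||h_{K'}-h_K|\le Cs\,\mathrm{TV}_K(h)$. On the above event, the double sum is thus at most

$$C\,\mathrm{TV}_B(h)\sum_{s\text{ dyadic}}\min\{s,\,s^{-1/2}\sqrt{\log\ell}\}\le C(\log\ell)^{1/3}\,\mathrm{TV}_B(h).$$

If $\tau\ge C(\log\ell)^{1/3}$, it follows that $Q_B(x)\le|B|x_B^2/4$ on this event, and the right side has mean at most $1$. In all cases $Q_B(x)\le\ell^3$. Hence $\mathbb EQ(x)\le5N/\ell^3$, which also holds for $\ell=1$. The largest admissible dyadic $\ell\le n$ gives $\mathbb EQ(x)\le C(1+Ne^{-c\tau^3})$.

*Lower bounds.* As in the Gaussian case [16], we use sparse images, here with small cubes in place of single pixels. Put

$$k=\lfloor L^{1/\nu}\rfloor,\qquad j=\big\lceil(3N/(kV))^{1/\nu}\big\rceil.$$

For large $A_0$ we have $(jk)^\nu\le24Nk^{\nu-1}/V\le N$. So $\Omega$ contains $m=\lfloor n/(jk)\rfloor^\nu$ disjoint cells of side $jk$, and

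$$cV\le mk^{\nu-1}\le V/3.$$

Divide each cell into $j^\nu$ cubes of side $k$. Select one cube uniformly in each cell, independently. Put $z_p^*=1+i$ on the selected cubes and $z_p^*=i$ elsewhere. Since $\rho(i,1+i)^2=1/5$, we have $\mathcal V(z^*)\le2\nu mk^{\nu-1}/\sqrt5\le V$.

Fix a cell. The data outside it are independent of its selection and its data. By Proposition 2.1, comparison with the constant field $i$ bounds the mutual information between the selection and $f$ by $k^\nu\log(5/4)\le L/4$. Also $\log j^\nu\ge L-\log L$. For large $A_0$, Fano's inequality shows that every rule misidentifies the selection with probability at least $1/2$.

Two different selections are at $\mathcal L$-distance $2k^\nu/5$ on the cell, and $\sqrt{\mathcal L}$ is a metric. So whenever the selection nearest to $\check z$ is wrong, the loss on the cell is at least $k^\nu/10$. The Bayes risk is therefore at least $mk^\nu/20\ge cVL^{1/\nu}$. □

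### 6.2 Comparison with the Maximum Likelihood Estimator

We return to two dimensions. On a flat image, the joint maximum likelihood estimator $\hat y$ is $\sqrt N$-consistent, and its location has the optimal asymptotic variance $2\gamma^2/N$ [13]. The sample median, which is the constant fit under an $\ell^1$ fidelity, has asymptotic variance $\pi^2\gamma^2/(4N)$. Model (3) retains the smaller variance.

**Proposition 6.2** *Assume (1) with $z^*\equiv y^*$, and let $\tau\ge A\log^{3/4}N$ for a sufficiently large absolute constant $A$. Then $\hat z\equiv\hat y$ with probability tending to one as $n\to\infty$.*

*Proof* Put $\hat\zeta_p=\phi_{\hat y}(f_p)$. By (5), the gradient of $b_{f_p}$ at $\hat y$ is $-\hat\zeta_p$, so $\sum_p\hat\zeta_p=0$. For any $z$, let $v_p=\exp_{\hat y}^{-1}(z_p)\in\mathbb C$. Nonpositive curvature gives $|v_p-v_q|\le d(z_p,z_q)$. By convexity and (14),

$$J(z)-J(\hat y)\ge-\langle v,\hat\zeta\rangle+\tau\mathrm{TV}(v)\ge\big(\tau-7W_\Omega(\operatorname{Re}\hat\zeta)-7W_\Omega(\operatorname{Im}\hat\zeta)\big)\mathrm{TV}(v).$$

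Let $\zeta_p=\phi_{y^*}(f_p)$. By (7), $\|\hat\zeta-\zeta\|_\infty=O_{\mathbb P}(1/n)$. The norm $W_\Omega$ satisfies $W_\Omega(x)\le n\|x\|_\infty$, so replacing $\hat\zeta$ by $\zeta$ changes the bracket by $O_{\mathbb P}(1)$. By (12) and (13), $\mathbb E(W_\Omega(\operatorname{Re}\zeta)-C\log^{3/4}n)_+\le C$, and likewise for the imaginary part. So the bracket is positive with probability tending to one. Theorem 3.2 identifies the minimizer. □

### 6.3 Comparison with the Nonconvex Model

In (2), the cost of an edge grows linearly with its contrast, while the likelihood gain grows only logarithmically. As a result, even solving (2) globally cannot give a bound like (4).

**Theorem 6.3** *Let $k\ge3$ with $2k$ dividing $n$, and let $M\ge1$ satisfy $M>50k(2+\log M)$. Let $u^*$ consist of vertical stripes of width $k$ with alternating values $0$ and $M$, and let $\gamma^*\equiv\gamma=1$. With probability at least $1-C/N$, for every $\lambda>0$, every global minimizer $u$ of (2) satisfies*

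$$\frac1N\sum_p\min\{1,|u_p-u_p^*|^2\}>\frac1{200}.\tag{16}$$

*For $\hat u=\operatorname{Re}\hat z$ with $\tau=A\log^{3/4}k$, the same quantity has expectation at most $Ck^{-1}\log^{3/4}k$.*

*Proof* The last statement follows from $\mathcal V(z^*)\le N/k$, Corollary 4.2 and (6).

We have $\mathbb P(3/4\le\eta_p\le7/4)>1/8$. The variable $\log(1+\eta_p^2)$ has mean $\log4$ and finite variance. By Chebyshev's inequality, with probability at least $1-C/N$,

$$\#\{p:3/4\le\eta_p\le7/4\}\ge N/10,\qquad\sum_p\log(1+\eta_p^2)\le2N.$$

Work on this event, and suppose that a global minimizer $u$ violates (16). Call $p$ *good* if $|u_p-u_p^*|\le1/4$. At most $0.08N$ pixels are not good.

Some good pixel has $\eta_p\in[3/4,7/4]$, and hence residual $t=f_p-u_p\in[1/2,2]$. The TV term is $4$-Lipschitz in each coordinate, so optimality gives $\lambda t/(1+t^2)\le4$. Thus $\lambda\le10$. Comparing $u$ with the zero image, and using $1+f_p^2\le2(1+M^2)(1+\eta_p^2)$, we get

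$$\|\nabla u\|_1\le5\sum_p\log(1+f_p^2)\le10N(2+\log M).$$

Now cut the rows into $N/(2k)$ segments, each crossing two whole stripes. All but at most $0.08N/k$ of them contain a good pixel in both stripes. Therefore

$$\|\nabla u\|_1\ge0.42\,\frac Nk\Big(M-\frac12\Big)\ge\frac{MN}{5k}.$$

Together the two bounds give $M\le50k(2+\log M)$, a contradiction. □

*Remark 2* Theorem 6.3 concerns global minimizers. It makes no claim about the particular stationary points computed in [14].

## 7 Conclusion

For denoising, the exact Cauchy likelihood is compatible with global optimization and with nearly optimal recovery. The hyperbolic TV model estimates the intensity and a spatially varying noise scale together. Its regularization parameter can be chosen from $N$ alone, and its error bound in the truncated loss holds at every contrast.

The results have several limits. Composing the data term with a blur need not preserve geodesic convexity, so deblurring is not covered. The proof uses anisotropic TV. In the plane a factor $\log^{1/4}(N/V)$ separates our upper and lower bounds. Finally, the constants inherited from (12) are not explicit, and we have not tested the method numerically.
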